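\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assum}{Assumption}
\renewcommand{\theassum}{\Alph{assum}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Tn}{T_{(n)}}
\newcommand{\W}{\mathcal{W}}

\title{\itshape A short proof of the asymptotic representation in the
single-index model for recurrent events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bouaziz, Geffray and Lopez estimated the index of a semiparametric model for
censored recurrent events by integrated least squares. Their main theorem is an
i.i.d.\ representation of the estimator, uniform over a class of weighting
measures. We give a short proof, based on the remark that the Kaplan--Meier term
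of this representation is identically zero. A law of large numbers then replaces
the i.i.d.\ expansion of the Kaplan--Meier estimator and the theory of degenerate
$U$-processes. The nonparametric estimators are left unspecified, and the
measures may charge the whole observation interval.
\end{abstract}

\noindent{\small\textbf{Key words:} asymptotic normality, Kaplan--Meier
estimator, recurrent events, single-index model.}

\section{Introduction}

Hospital admissions, relapses and insurance claims can occur several times for
one subject, until a terminal event ends the sequence. The effect of covariates
on such data is often described through the expected number of events up to a
given time. A common model for this function is multiplicative; see Cortese and
Scheike (2026) for recent work and references. Single-index models (Ichimura,
1993) ask only that the covariates act through one linear combination. They were
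studied for a censored response by Lopez (2009) and Lopez et al.\ (2013), and
for recurrent events by Bouaziz, Geffray and Lopez (2015), hereafter BGL. Sun
and Sheng (2023) consider a related model with two indices.

BGL correct for censoring by Kaplan--Meier weights and integrate a least-squares
contrast over time against a measure $w$. Their main result, Theorem 3, expands
the estimated index uniformly in $w$, so that $w$ can be chosen from the data.
The only proof we know is theirs, and it rests on a general expansion of
weighted sums, their Lemma 1. That lemma uses the representation of Gijbels and
Veraverbeke (1991), a Hoeffding decomposition, an entropy bound for the
resulting kernels and the inequalities of Sherman (1994) for degenerate
$U$-processes. A tightness lemma then extends it to the whole time interval.

In this paper we observe that the term computed in this way is zero in the
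single-index model. The gradient of the regression function is centered given
the index, and is therefore orthogonal to the event process at \emph{every pair}
of times. The error in the Kaplan--Meier weights depends on time alone. Once it
is multiplied by $\sqrt n$ and approximated by a step function, only finitely
many centered empirical means remain, and it suffices that they tend to zero. A
single dominated convergence lemma deals with both the tail and the uniformity
in $w$. We keep from BGL the Taylor expansion of the contrast and the use of two
Donsker classes for the nonparametric part, which they share with Lopez (2009).

The printed statement of the theorem needs some care. Its H\"older condition on
the paths cannot hold for a process with jumps, and we do without it. Its proof
also uses a few conditions which are not listed, and which we write down. Section
\ref{s:assum} compares the two sets of hypotheses item by item.

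Section \ref{s:model} recalls the model and the estimator, and Section
\ref{s:asym} proves the theorem. The Appendix contains the technical
assumptions, the proof of a classical Kaplan--Meier bound, and an example showing
that the unlisted condition on the tail cannot be omitted.

\section{Model assumptions and methodology}\label{s:model}

\subsection{The regression model}

Let $N^*(t)$ count the events in $[0,t]$, with $N^*(0)=0$ and no event after the
terminal time $D$. Let $Z$ be a covariate with values in
$\mathcal Z\subset\mathbb R^d$, and put
$\mu_\theta(t,u)=E[N^*(t)\mid\theta'Z=u]$. The model is
\begin{equation}\label{model}
E[N^*(t)\mid Z]=\mu_{\theta_0}(t,\theta_0'Z)\qquad\text{for some }\theta_0\in\Theta .
\end{equation}
The first coordinate of $\theta$ is fixed at $1$. Derivatives and neighborhoods
refer to the other $d-1$ coordinates.

Given a censoring time $C>0$, one observes $n$ independent copies of
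$(T,\delta,Z,N)$, where $T=D\wedge C$, $\delta=I(D\le C)$ and
$N(t)=N^*(t\wedge C)$. Write $F,G,H$ for the distribution functions of $D,C,T$,
and set $\tau_H=\inf\{t:H(t)=1\}$ and $\Tn=\max_iT_i$.

\begin{assum}\label{a:cens}
The variable $C$ is independent of $(N^*,D)$, and
$P(C\le t\mid N^*,D,Z)=G(t)$ for $t\le\tau_H$. The function $G$ is continuous on
$[0,\tau_H)$.
\end{assum}

From now on, time variables and integrals are restricted to $[0,\tau_H)$.

\subsection{Estimation procedure}

With $r(t)=\sum_iI(T_i\ge t)$, the Kaplan--Meier estimator of $G$ is given by
$1-\hat G(t)=\prod_{T_i\le t}\{1-1/r(T_i)\}^{1-\delta_i}$. The rescaled process
and its estimate are
\[
Y(t)=\int_0^t\frac{dN(s)}{1-G(s)},\qquad
\hat Y(t)=\int_0^t\frac{dN(s)}{1-\hat G(s-)} .
\]
Since $dN(s)=I(s\le C)\,dN^*(s)$, Assumption \ref{a:cens} gives
$E[Y(t)\mid Z]=E[N^*(t)\mid Z]$.

Let $\hat\mu_\theta$ be any nonparametric estimator of $\mu_\theta$. We abbreviate
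\[
m_\theta(t,z)=\mu_\theta(t,\theta'z),\qquad m=m_{\theta_0},\qquad
g=\nabla m_\theta\big|_{\theta=\theta_0},
\]
where $\nabla$ acts on both occurrences of $\theta$. The functions
$\hat m_\theta,\hat m,\hat g$ are defined in the same way from $\hat\mu_\theta$.
We write $\Pn$ for the sample mean, and $Pf$ for the expectation of $f$ at a new
observation, all estimators being held fixed. The arguments $(t,Z)$ are often
omitted. For $w$ in a class $\W$ of finite measures, the estimator
$\hat\theta(w)$ minimizes over $\Theta$ the contrast
\begin{equation}\label{contrast}
M_{n,w}(\theta)=\int_0^{\Tn}\Pn[\hat m_\theta^2-2\hat Y\hat m_\theta]\,dw .
\end{equation}
Its population version is $M_w(\theta)=\int P[m_\theta^2-2Ym_\theta]\,dw$.
Finally, let
\[
\Sigma_w=\int P[gg']\,dw,\qquad
\psi_w(z,y)=\int\{y(t)-m(t,z)\}\,g(t,z)\,dw(t).
\]

\section{Asymptotic results}\label{s:asym}

We work under \eqref{model}, Assumption \ref{a:cens}, and Assumptions
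\ref{a:reg} to \ref{a:don} of Section \ref{s:assum}. These provide a
nondecreasing envelope $b(t)\ge1$ for $m_\theta$ and its first two derivatives,
and positive nonincreasing functions $W_1,W_2$ such that
$\int_{[t,\tau_H)}b\,dw\le W_1(t)W_2(t)$. The proof in BGL corresponds to
constant $b$. The symbols $o_P$ and $O_P$ are uniform in $w$, and in $t,z,\theta$
over the ranges indicated. As usual, suprema are taken to be measurable.

\subsection{Preliminary lemmas}

The first identity below is classical; see Lemma 5 in the supplement of BGL, or
Lemma 3.4 of Lopez et al.\ (2013). We obtain it by differentiating a projection
identity, in the spirit of Newey (1994), so no formula for $g$ is needed.

\begin{lemma}\label{l:orth}
We have $E[g(t,Z)\mid\theta_0'Z]=0$. Consequently, for all $s$ and $t$,
\begin{equation}\label{orth}
E[Y(s)g(t,Z)]=E[m(s,Z)g(t,Z)]=0 .
\end{equation}
\end{lemma}

\begin{proof}
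Let $\phi$ be bounded and continuous. The variables $m_\theta(t,Z)$ and $m(t,Z)$
are the conditional means of $N^*(t)$ given $\theta'Z$ and given $Z$. Hence
\[
E[\{m_\theta(t,Z)-m(t,Z)\}\phi(\theta'Z)]=0\qquad\text{for every }\theta .
\]
Take $\theta=\theta_0+\varepsilon e_j$, $2\le j\le d$, divide by $\varepsilon$
and let $\varepsilon\to0$. The difference quotients are bounded by $b(t)$, so
$E[g(t,Z)\phi(\theta_0'Z)]=0$. This is the first claim. The second follows
because $E[Y(s)\mid Z]=m(s,Z)$ is a function of $\theta_0'Z$.
\end{proof}

The next lemma reduces a statement uniform in $w$ to a statement on a compact
time interval, in which $w$ does not appear. Put
\[
\Gamma_n(t)=b(t)^2+b(t)\,\Pn\int_0^t\frac{dY(s)}{W_1(s)} .
\]

\begin{lemma}\label{l:dom}
Let $h_n\ge0$ be random functions with $h_n\le O_P(1)\Gamma_n$ on $[0,\tau_H)$
and $\sup_{t\le\tau}h_n(t)=o_P(1)$ for each $\tau<\tau_H$. Then
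$\sup_{w\in\W}\int h_n\,dw=o_P(1)$.
\end{lemma}

\begin{proof}
The measures have uniformly bounded mass, so $[0,\tau]$ contributes $o_P(1)$. By
Fubini's theorem and the inequality $W_1(s\vee\tau)\le W_1(s)$,
\[
E\sup_w\int_{(\tau,\tau_H)}\Gamma_n\,dw\le
\sup_w\int_{(\tau,\tau_H)}b^2\,dw+\int W_2(s\vee\tau)\,E[dN^*(s)] .
\]
The right side does not depend on $n$, and tends to $0$ as $\tau\uparrow\tau_H$
by Assumption \ref{a:w}. Markov's inequality completes the proof.
\end{proof}

The Kaplan--Meier estimator enters only through the identity
\begin{equation}\label{xn}
\sqrt n\{\hat Y(t)-Y(t)\}=\int_0^tx_n(s)\,dY(s),\qquad
x_n(s)=\sqrt n\Big\{\frac{1-G(s)}{1-\hat G(s-)}-1\Big\},
\end{equation}
valid for $t\le\Tn$, and through the following two bounds. They are essentially
due to Gill (1983), and are proved in Section \ref{s:km}.

\begin{lemma}\label{l:km}
\textup{(1)} $\sup_{s\le\Tn}W_1(s)|x_n(s)|=O_P(1)$.

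\noindent\textup{(2)} For $\tau<\tau_H$, let
$\omega_{n,k}=\sup\{|x_n(s)-x_n(t)|:s,t\le\tau,\ |s-t|\le\tau/k\}$. Then
$\lim_k\limsup_nP(\omega_{n,k}>\varepsilon)=0$ for every $\varepsilon>0$.
\end{lemma}

We also need a law of large numbers. Fix $\tau<\tau_H$, and note that
$P(\Tn>\tau)\to1$. Let $\mathcal F_\tau$ consist of the coordinates of
$\nabla^jm_\theta(t,\cdot)$ for $j=0,1,2$, $t\le\tau$ and $\theta\in\Theta$.
This class is bounded and Glivenko--Cantelli by Assumption \ref{a:reg}. The
class $\{Y(s):s\le\tau\}$ is Glivenko--Cantelli by monotonicity, with integrable
envelope $Y(\tau)$. A product of Glivenko--Cantelli classes which has an
integrable envelope is again Glivenko--Cantelli (van der Vaart and Wellner,
2000). Thus
\begin{equation}\label{lln}
\sup_{f_1,f_2\in\mathcal F_\tau,\ s\le\tau}
\big\{|(\Pn-P)[f_1f_2]|+|(\Pn-P)[Y(s)f_1]|\big\}=o_P(1).
\end{equation}

\subsection{The main lemma}

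The following result takes the place of Lemma 1 of BGL. It says that the
estimation of $G$ has no first-order effect on the score. The proof combines
\eqref{orth} with the step-function approximation familiar from the Helly--Bray
theorem.

\begin{lemma}\label{l:main}
$\displaystyle\sup_{w\in\W}\Big\|\int_0^{\Tn}\Pn[(\hat Y-Y)\hat g]\,dw\Big\|
=o_P(n^{-1/2})$.
\end{lemma}

\begin{proof}
In view of \eqref{xn}, it suffices to apply Lemma \ref{l:dom} to
\[
h_n(t)=I(t\le\Tn)\,\Big\|\Pn\Big[\hat g(t,Z)\int_0^tx_n\,dY\Big]\Big\| .
\]
On $[0,\Tn]$ we have $|x_n|\le O_P(1)/W_1$ by Lemma \ref{l:km}, and
$\|\hat g-g\|\le o_P(1)b$ by Assumption \ref{a:np}. So $h_n\le O_P(1)\Gamma_n$,
and on a fixed interval $[0,\tau]$ the replacement of $\hat g$ by $g$ costs
$o_P(1)$.

Put $s_j=j\tau/k$. For $t\le\tau$, the integral $\int_0^tx_n\,dY$ differs by at
most $\omega_{n,k}Y(\tau)$ from
$\sum_{j=1}^kx_n(s_j)\{Y(s_j\wedge t)-Y(s_{j-1}\wedge t)\}$. The coefficients
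$x_n(s_j)$ are common to all subjects and can be taken out of $\Pn$. Therefore
\[
\sup_{t\le\tau}h_n(t)\le
2k\sup_{s\le\tau}|x_n(s)|\,\sup_{s,t\le\tau}\|\Pn[Y(s)g(t,Z)]\|
+\omega_{n,k}\,b(\tau)\,\Pn Y(\tau)+o_P(1).
\]
For fixed $k$ the first term is $o_P(1)$, by \eqref{orth} and \eqref{lln}. Now
let $k\to\infty$ and use Lemma \ref{l:km}(2).
\end{proof}

\subsection{Asymptotic normality of $\hat\theta$}

The representation of BGL contains the correction term
\begin{gather*}
\kappa_w(T,\delta)=\int_0^{\tau_H}\!\!\int_0^t\eta_{s-}(T,\delta)\,
E[g(t,Z)\,m(ds,Z)]\,dw(t),\\
\eta_t(T,\delta)=\frac{(1-\delta)I(T\le t)}{1-H(T-)}
-\int_0^t\frac{I(T\ge s)\,dG(s)}{\{1-H(s-)\}\{1-G(s-)\}} .
\end{gather*}
By \eqref{orth}, the signed measure $E[g(t,Z)\,m(ds,Z)]$ gives mass zero to every
interval $[0,s]$. Hence $\kappa_w\equiv0$. We keep it in the statement for
comparison with their Theorem 3.

\begin{theorem}\label{t:main}
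Under \eqref{model} and Assumptions \ref{a:cens} to \ref{a:don},
\[
\hat\theta(w)-\theta_0=\Sigma_w^{-1}\,\frac1n\sum_{i=1}^n
\{\psi_w(Z_i,Y_i)+\kappa_w(T_i,\delta_i)\}+R_n(w),
\]
with $\sup_{w\in\W}\|R_n(w)\|=o_P(n^{-1/2})$ and $\kappa_w\equiv0$. In
particular, for each $w\in\W$,
\[
\sqrt n\{\hat\theta(w)-\theta_0\}\Longrightarrow
\mathcal N(0,\Sigma_w^{-1}\Delta_w\Sigma_w^{-1}),\qquad
\Delta_w=P[\psi_w\psi_w'] .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to the score.}
For $t\le\Tn$, the integrands of $M_{n,w}$ and of $\frac12\nabla^2M_{n,w}$ are
\[
\Pn[\hat m_\theta^2-2\hat Y\hat m_\theta]\qquad\text{and}\qquad
\Pn[\nabla\hat m_\theta\nabla\hat m_\theta'
+(\hat m_\theta-\hat Y)\nabla^2\hat m_\theta].
\]
On this interval $\|\nabla^j\hat m_\theta\|\le O_P(1)b$ by Assumption
\ref{a:np}. Also $b\,\Pn\hat Y\le O_P(1)\Gamma_n$ by \eqref{xn}, Lemma
\ref{l:km}(1) and $W_1\le W_1(0)$. These bounds justify differentiation under the
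integral and show that both integrands are at most $O_P(1)\Gamma_n$ in norm.
Their population versions are at most $3b^2$.

On $[0,\tau]$, Assumption \ref{a:np} and Lemma \ref{l:km}(1) allow us to remove
all the hats at a cost $o_P(1)$, and \eqref{lln} allows us to replace $\Pn$ by
$P$. Lemma \ref{l:dom}, applied to the supremum over $\theta$ of the differences
of the integrands, gives
\begin{equation}\label{unif}
\sup_{w,\theta}\big\{|M_{n,w}(\theta)-M_w(\theta)|
+\|\nabla^2M_{n,w}(\theta)-\nabla^2M_w(\theta)\|\big\}=o_P(1).
\end{equation}
It follows that $M_w(\hat\theta(w))-M_w(\theta_0)\le o_P(1)$, and so
$\hat\theta(w)-\theta_0=o_P(1)$ by Assumption \ref{a:id}. Moreover, near
$\theta_0$,
\[
\tfrac12\nabla^2M_w(\theta)=\int P[\nabla m_\theta\nabla m_\theta'
+(m_\theta-m)\nabla^2m_\theta]\,dw
\]
differs from $\Sigma_w$ by at most $3\|\theta-\theta_0\|\sup_w\int b^2dw$.

With probability tending to one, $\nabla M_{n,w}(\hat\theta(w))=0$ for all $w$.
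The mean value theorem, applied to each coordinate of $\nabla M_{n,w}$, and
\eqref{unif} then give
\begin{equation}\label{taylor}
\{\Sigma_w+o_P(1)\}\{\hat\theta(w)-\theta_0\}
=U_n(w):=\int_0^{\Tn}\Pn[(\hat Y-\hat m)\hat g]\,dw .
\end{equation}

\emph{Step 2: the score.} We use the identity
\[
(\hat Y-\hat m)\hat g=(Y-m)\hat g-(\hat m-m)g
+(\hat Y-Y)\hat g-(\hat m-m)(\hat g-g).
\]
The third term contributes $o_P(n^{-1/2})$ to $U_n(w)$ by Lemma \ref{l:main}. So
does the fourth, by the product rate in Assumption \ref{a:np}. Assumption
\ref{a:don} specifies an upper limit $\sigma_n\in\{\Tn,\tau_H\}$ and concerns the
functions
\begin{equation}\label{funs}
\hat\psi_w=\int_0^{\sigma_n}(y-m)\hat g\,dw,\qquad
\chi_w=\int_0^{\sigma_n}mg\,dw,\qquad
\hat\chi_w=\int_0^{\sigma_n}\hat mg\,dw
\end{equation}
of $(z,y)$. Using \eqref{tail} when $\sigma_n=\tau_H$, we obtain
\begin{equation}\label{score}
U_n(w)=\Pn\psi_w+\Pn(\hat\psi_w-\psi_w)-\Pn(\hat\chi_w-\chi_w)+o_P(n^{-1/2}).
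\end{equation}

All four functions are centered under $P$. For $\psi_w$ and $\hat\psi_w$ this is
because $E[Y-m\mid Z]=0$. For $\chi_w$ and $\hat\chi_w$ it follows from Lemma
\ref{l:orth}, since $m$ and $\hat m$ depend on $z$ only through $\theta_0'z$.
Next, $E[|Y-m|\mid Z]\le2b$, so Lemma \ref{l:dom} applied to
\[
h_n(t)=2b(t)\sup_z\big\{\|I(t\le\sigma_n)\hat g-g\|+I(t\le\sigma_n)|\hat m-m|\big\}
\]
gives $P\|\hat\psi_w-\psi_w\|+P\|\hat\chi_w-\chi_w\|=o_P(1)$.

The centered members of a Donsker class form a totally bounded subset of
$L^2(P)$, on which $\sqrt n\,\Pn$ is asymptotically uniformly equicontinuous (van
der Vaart and Wellner, 1996, Section 2.1.2). A totally bounded set is uniformly
square integrable, so the convergence in $L^1(P)$ just obtained holds in $L^2(P)$
as well. By equicontinuity, the two middle terms of \eqref{score} are
$o_P(n^{-1/2})$.

Thus $U_n(w)=\Pn\psi_w+o_P(n^{-1/2})$, and $\Pn\psi_w=O_P(n^{-1/2})$ by the
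Donsker property. Since $\sup_w\|\Sigma_w^{-1}\|<\infty$, the representation
follows from \eqref{taylor}. The central limit theorem gives the last assertion.
\end{proof}

The variance displayed in Theorem 3 of BGL has two misprints. It identifies
$\Sigma_w$ with $\nabla^2M_w(\theta_0)$, which equals $2\Sigma_w$, and it takes
for $\Delta_w$ the covariance of $\kappa_w$ alone. The matrices above are those
dictated by their representation, and those estimated in their Section 3.5.

\section{Conclusion}

The index has the same first-order behavior whether the censoring distribution
is known or estimated. The terms involving $\eta$ can therefore be left out of
the estimated variance used to select $w$. The proof used nothing about $\hat G$
beyond Lemma \ref{l:km}, so it applies to any estimator of $G$ with those two
properties. The simplification is specific to the single-index model. In the
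parametric model of BGL the gradient need not satisfy \eqref{orth}, and the
correction term is in general present.

\section{Appendix}

\subsection{Statement and discussion of the assumptions}\label{s:assum}

Let $b:[0,\tau_H)\to[1,\infty)$ be nondecreasing.

\begin{assum}\label{a:reg}
The point $\theta_0$ is interior to $\Theta$. The function $m_\theta(t,z)$ is
twice differentiable in $\theta$, with $\|\nabla^jm_\theta(t,z)\|\le b(t)$ for
$j=0,1,2$. For each $\tau<\tau_H$ the class $\mathcal F_\tau$ is
Glivenko--Cantelli, as it is if it is a VC class.
\end{assum}

\begin{assum}\label{a:w}
There are positive nonincreasing functions $W_1,W_2$ on $[0,\tau_H)$ such that
$\int_{[t,\tau_H)}b\,dw\le W_1(t)W_2(t)$ for all $t$ and all $w\in\W$, and
\[
\int\frac{W_1(t)^2\,dG(t)}{\{1-F(t-)\}\{1-G(t)\}^2}<\infty,\qquad
\int W_2(t)\,E[dN^*(t)]<\infty .
\]
As $t\uparrow\tau_H$, both $W_2(t)$ and $\sup_w\int_{[t,\tau_H)}b^2\,dw$ tend to $0$.
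\end{assum}

\begin{assum}\label{a:id}
We have $\sup_w\|\Sigma_w^{-1}\|<\infty$ and, for every $\varepsilon>0$,
\[
\inf_{w}\ \inf_{\|\theta-\theta_0\|\ge\varepsilon}\{M_w(\theta)-M_w(\theta_0)\}>0 .
\]
\end{assum}

\begin{assum}\label{a:np}
The function $\hat m_\theta$ is twice differentiable in $\theta$. Uniformly in
$t\le\Tn$, $z\in\mathcal Z$ and $\theta\in\Theta$,
\[
\|\nabla^j\hat m_\theta-\nabla^jm_\theta\|\le o_P(1)\,b\quad(j=0,1,2),\qquad
|\hat m-m|\le O_P(\varepsilon_n)\,b,\qquad
\|\hat g-g\|\le O_P(\varepsilon_n')\,b,
\]
where $\varepsilon_n\varepsilon_n'=o_P(n^{-1/2})$.
\end{assum}

\begin{assum}\label{a:don}
For one of the two choices $\sigma_n=\Tn$ and $\sigma_n=\tau_H$ in \eqref{funs},
there are Donsker classes $\mathcal G$ and $\mathcal H$ such that, with
probability tending to one, $\psi_w,\hat\psi_w\in\mathcal G$ and
$\chi_w,\hat\chi_w\in\mathcal H$ for all $w\in\W$. If $\sigma_n=\tau_H$, the
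interval $(\Tn,\tau_H)$ is negligible, in the sense that
$|\hat m|+\|\hat g\|\le O_P(1)b$ on it and
\begin{equation}\label{tail}
\sup_w\int_{(\Tn,\tau_H)}b\,(b+\Pn Y)\,dw=o_P(n^{-1/2}).
\end{equation}
\end{assum}

We now compare these conditions with the numbered assumptions of BGL. Take $b$
constant. Then \ref{a:cens} corresponds to their Assumptions 1 and 2, \ref{a:reg}
and \ref{a:id} to their Assumption 6, \ref{a:w} to their Assumption 3,
\ref{a:np} to their Assumption 7, and \ref{a:don} with $\sigma_n=\tau_H$ to their
Assumption 9. Their Assumption 3 excludes an atom of $w$ at $\tau_H$, so nothing
is lost by working on $[0,\tau_H)$.

We do not use Properties 2 and 3 of their Assumption 6. Nor do we use their
Assumption 4, which asks that
$E\sup_{s,t\le\tau}|N(t)-N(s)|/|t-s|^\gamma<\infty$ for some $\gamma>0$. This
supremum is infinite as soon as $N$ has a jump in $(0,\tau]$.

Four points are explicit here and implicit in BGL.

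\begin{enumerate}
\item \emph{The envelope.} BGL apply their Lemma 1, which requires a bounded
envelope, to $m_\theta$ and its derivatives. Their proof thus concerns constant
$b$, although their Assumptions 7 and 8 are written with growing means in mind.
Theorem \ref{t:main} also covers growth which is absorbed by the weights as in
Assumption \ref{a:w}, for instance polynomial growth with sufficiently light
weights. One then takes $b$ above their normalization
$(m\vee1)^{\lambda_1+\lambda_2}$. We make no claim about other unbounded cases.

\item \emph{Continuity of $G$.} Their formula for $\hat G$, which is the one used
here, has one factor per observation. At an atom of $G$ with hazard $a$, these
factors multiply in the limit to $e^{-a}$ and not to $1-a$. Continuity before
$\tau_H$ is thus needed for $\hat G$ to be consistent.

\item \emph{Identification.} BGL deduce uniform consistency from uniform
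convergence of the contrast, set its gradient to zero, and invert its Hessian
uniformly in $w$. These steps use Assumption \ref{a:id} and the interior position
of $\theta_0$.

\item \emph{Times after $\Tn$.} The contrast and their Assumption 7 stop at
$\Tn$, whereas the integrals in their Assumption 9 run to $\tau_H$. Their proof
treats the difference as $o_P(n^{-1/2})$, which is \eqref{tail}. This is correct
if the measures have a common compact support in $[0,\tau_H)$. It is also correct
if $b$ is constant and $W_1(t)\le c\{1-H(t-)\}^{1/2}$, as for the function $W_1$
which they propose. Indeed, in that case $\sup_t\Pn Y(t)=O_P(1)$,
$1-H(\Tn)=O_P(1/n)$ and
\[
w((\Tn,\tau_H))\le c\{1-H(\Tn)\}^{1/2}W_2(\Tn)=o_P(n^{-1/2}).
\]
Their kernel estimator is constant in $t$ after $\Tn$, so the bound on $\hat m$
and $\hat g$ in Assumption \ref{a:don} follows from Assumption \ref{a:np}. With
$\sigma_n=\Tn$ no condition on this interval is needed. Section \ref{s:ex} shows
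that the conclusion can fail if $\sigma_n=\tau_H$ and \eqref{tail} is omitted.
\end{enumerate}

\subsection{Proof of Lemma \ref{l:km}}\label{s:km}

We follow the martingale method of Gill (1983). The bound on $1/L^-$ obtained on
the way is also known; see Zhou (1991).

(1) Let $\Lambda=-\log(1-G)$. The Nelson--Aalen error
$X(t)=\sum_{T_i\le t}(1-\delta_i)/r(T_i)-\Lambda(t\wedge\Tn)$ is a locally square
integrable martingale with $d\langle X\rangle=I(r>0)\,d\Lambda/r$ (Gill, 1980).
The two processes
\[
L^\pm(t)=e^{\mp\Lambda(t\wedge\Tn)}\prod_{T_i\le t}\{1\pm1/r(T_i)\}^{1-\delta_i}
\]
satisfy $dL^\pm(t)=\pm L^\pm(t-)\,dX(t)$. They are nonnegative local martingales
started at $1$, so $P(\sup L^\pm>c)\le1/c$.

Let $s\le\Tn$. The censoring times before $s$ are distinct, so the corresponding
$r(T_i)$ are distinct integers, each at least $2$. Hence
$L^+(s-)L^-(s-)\ge\prod_{k\ge2}(1-k^{-2})=1/2$. Since
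$L^-(s-)=\{1-\hat G(s-)\}/\{1-G(s)\}$, we get
\begin{equation}\label{ratio}
|x_n(s)|=\sqrt n\,\frac{|1-L^-(s-)|}{L^-(s-)}\le O_P(1)\,\sqrt n\,|1-L^-(s-)| .
\end{equation}

The local martingale $Q(t)=\sqrt n\int_0^tW_1\,dL^-$ satisfies
\[
\langle Q\rangle\le(\sup L^-)^2\int W_1^2\,\frac{nI(r>0)}{r}\,d\Lambda .
\]
As $r(t)$ is binomial,
$E[nI(r(t)>0)/r(t)]\le2nE[1/\{r(t)+1\}]\le2/P(T\ge t)$. By Assumption \ref{a:w},
the last integral therefore has bounded expectation. Lenglart's (1977)
inequality, $P(\sup Q^2>c)\le c'/c+P(\sup\langle Q\rangle>c')$ for all $c,c'>0$,
gives $\sup|Q|=O_P(1)$. Finally,
\[
\sqrt n\,W_1(s)|1-L^-(s-)|
=\Big|\int_{[0,s)}\frac{W_1(s)}{W_1(u)}\,dQ(u)\Big|\le2\sup|Q| ,
\]
because the integrand is nondecreasing with values in $[0,1]$, and so is an
average of indicators of intervals. Together with \eqref{ratio}, this proves (1).

(2) On $[0,\tau]$, the process $\sqrt n(\hat G-G)/(1-G)$ converges weakly to a
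Gaussian process with continuous paths (Breslow and Crowley, 1974; see Gill,
1980, 1983, for arbitrary $F$). Its left-continuous version differs from $x_n$ by
$o_P(1)$, uniformly on $[0,\tau]$. This proves (2).\qed

\subsection{An example concerning the times after $\Tn$}\label{s:ex}

This example plays no part in the proof. It shows that \eqref{tail} cannot be
deleted from Assumption \ref{a:don}.

Let $\theta=(1,\vartheta)'$ with $|\vartheta|\le1/4$ and $\vartheta_0=0$. Let
$Z_1$ be uniform on $[0,3]\cup[4,5]$, and let $Z_2=\xi I(Z_1\le3)$ for an
independent symmetric sign $\xi$. Choose a smooth nondecreasing function $p$,
equal to $1/4$ on $(-\infty,1]$ and to $1/2$ on $[2,\infty)$. Given $Z$, let $B$
be Bernoulli with mean $p(Z_1)$. Independently, let $S$ take values in $(0,1)$
with a smooth distribution function $K$, and let $D$ and $C$ be uniform on
$[1,2]$ and $[3,4]$. Put $N^*(t)=B\,I(S\le t)$. Then $\tau_H=2$,
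$\hat Y=Y=N^*$ and
\[
m_\theta(t,z)=\tfrac12K(t)\{p(z_1)+p(z_1+2\vartheta z_2)\}.
\]
Let $\W$ consist of the probability measure $w$ on $[1,2)$ with
$w([t,2))=(2-t)^{1/8}$. Assumptions \ref{a:cens} to \ref{a:id} hold with $b$ and
$W_1$ constant.

Set $\phi_n(Z_{i1})=2B_i-1$ at the sample points with $Z_{i1}\ge4$, and
$\phi_n=0$ elsewhere. With $q_n=(2-\Tn)^{1/8}$, define
\[
\hat\mu_\theta(t,u)=\mu_\theta(t,u)
+\vartheta\,n^{-1/8}\phi_n(u)\{I(t\le\Tn)-1+q_n\}.
\]
On $\mathcal Z$ we have $\phi_n(\theta'z)=\phi_n(z_1)$, and $\hat m=m$. Assumption
\ref{a:np} therefore holds, even on the whole of $[0,2)$. The factor in braces
has $w$-integral zero, and $Y-m$ is constant in $t\in[1,2)$. So for
$\sigma_n=\tau_H$ we have $\hat\psi_w=\psi_w$ and $\hat\chi_w=\chi_w$, and
$\mathcal G$ and $\mathcal H$ may be taken to be singletons. Every hypothesis
listed in Theorem 3 of BGL is satisfied, apart from their Assumption 4. However,
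\[
U_n(w)=(1-q_n)\big\{\Pn\psi_w+\tfrac12\,n^{-1/8}q_n\,\Pn I(Z_1\ge4)\big\},
\]
and $nq_n^8$ converges in law to a standard exponential variable. Equation
\eqref{taylor} did not use Assumption \ref{a:don}. It shows that
$n^{1/4}\hat\vartheta$ converges in law to a positive random variable, so the
estimator is not $\sqrt n$-consistent.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bouaziz, O., Geffray, S. and Lopez, O. (2015). Semiparametric inference for the
recurrent events process by means of a single-index model. \emph{Statistics}
\textbf{49}, 361--385. arXiv:1005.4553.

Breslow, N. and Crowley, J. (1974). A large sample study of the life table and
product limit estimates under random censorship. \emph{Ann. Statist.} \textbf{2},
437--453.

Cortese, G. and Scheike, T. H. (2026). Efficient estimation of regression models
for recurrent events in presence of terminal events. arXiv:2611.06431.

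Gijbels, I. and Veraverbeke, N. (1991). Almost sure asymptotic representation for
a class of functionals of the Kaplan--Meier estimator. \emph{Ann. Statist.}
\textbf{19}, 1457--1470.

Gill, R. D. (1980). \emph{Censoring and Stochastic Integrals}. Mathematical
Centre Tracts 124, Mathematisch Centrum, Amsterdam.

Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the
whole line. \emph{Ann. Statist.} \textbf{11}, 49--58.

Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS
estimation of single-index models. \emph{J. Econometrics} \textbf{58}, 71--120.

Lenglart, E. (1977). Relation de domination entre deux processus. \emph{Ann.
Inst. H. Poincar\'e B} \textbf{13}, 171--179.

Lopez, O. (2009). Single-index regression models with right-censored responses.
\emph{J. Statist. Plann. Inference} \textbf{139}, 1082--1097.

Lopez, O., Patilea, V. and Van Keilegom, I. (2013). Single index regression
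models in the presence of censoring depending on the covariates. \emph{Bernoulli}
\textbf{19}, 721--747.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators.
\emph{Econometrica} \textbf{62}, 1349--1382.

Sherman, R. P. (1994). Maximal inequalities for degenerate $U$-processes with
applications to optimization estimators. \emph{Ann. Statist.} \textbf{22},
439--459.

Sun, Y. and Sheng, Y. (2023). Statistical inference for counting processes under
shape heterogeneity. arXiv:2305.01817.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and
Empirical Processes}. Springer, New York.

van der Vaart, A. W. and Wellner, J. A. (2000). Preservation theorems for
Glivenko--Cantelli and uniform Glivenko--Cantelli classes. In \emph{High
Dimensional Probability II}, 115--133. Birkh\"auser, Boston.

Zhou, M. (1991). Some properties of the Kaplan--Meier estimator for independent
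nonidentically distributed random variables. \emph{Ann. Statist.} \textbf{19},
2266--2274.

\endgroup
\end{document}
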